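# A Short Proof of the Sharp Bounds on Central Moments of Causal Effects from Marginal Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The central moments of the individual causal effect (ICE) describe how the response to a treatment varies across a population. Hashimoto, Kawakami and Tian (2026) found sharp bounds on the $m$-th central moment of the ICE when only the $k$-th central moment of each potential outcome is known. We give one short, elementary proof of their whole table of bounds. The idea is to choose the distribution of the ICE first and fit the potential outcomes to it afterwards. Marginal moments of even order turn out to restrict only one norm of the centered ICE, and those of odd order exclude no non-constant distribution. Sharpness then follows by rescaling a Bernoulli variable. The method also settles the orders $k>m$ that were left open.

## 1 Introduction

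Two treatments with the same average causal effect (ACE) can act very differently on individuals. The difference lies in the distribution of the individual causal effect (ICE) $Y_1-Y_0$, where $Y_x$ is the potential outcome (PO) under treatment $x$. Fan and Park [2010] bounded the distribution function of the ICE. Post and van den Heuvel [2025] identified it when the ICE is independent of $Y_0$. Kawakami and Tian [2025] studied its central moments $\overline\mu^{(m)}$, and Kawakami and Tian [2026] obtained sharp bounds on those of even order.

These works start from the marginal distributions of the POs. Hashimoto, Kawakami and Tian [2026], henceforth HKT, asked what remains when only the marginal central moments $(\overline\sigma_1^{(k)},\overline\sigma_0^{(k)})$ are known. Their main result, summarized in their Table 1, is a family of sharp bounds on $\overline\mu^{(m)}$ from a single order $k$. It consists of twelve theorems, five of which imply the rest. Most of the work lies in sharpness: for each endpoint, HKT design a joint distribution of the POs that matches both marginal moments while driving $\overline\mu^{(m)}$ to that endpoint.

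We separate these two tasks. The marginal moments can be matched once, for an arbitrary admissible distribution of the ICE and without reference to $m$. What remains is a question about one random variable. This gives the following:

- We determine all distributions of the ICE that are compatible with marginal central moments of one order (Theorem 1).
- We deduce every bound in HKT's table, with its sharpness (Theorem 2). By our count, their five essential theorems use five families of joint distributions for even $k$ and three for odd $k$. We use one construction for each parity.
- We obtain the sharp bounds for all $k>m$ (Theorems 2 and 3). HKT treat $(m,k)=(2,3),(2,4),(3,4)$ and leave the general case open.

Table 1 lists the bounds. Appendix A contains all proofs and invokes no result of HKT.

**Table 1.** Sharp bounds on $\overline\mu^{(m)}$ from a single order $k$. The numbers $l,u$ are defined in (2) and $c_{m,k}$ in (4). For even $k$ we assume $u>0$.

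| Target $m$ | Available $k$ | Sharp bound | HKT theorems contained |
|---|---|---|---|
| even | odd | $[0,\infty]$ | 5, 13, 17(1) |
| odd | odd | $[-\infty,\infty]$ | 9, 18 (odd $k$) |
| even | $k=m$ | $[l^m,u^m]$ | 3, 14, 16 |
| even | even, $k<m$ | $[l^m,\infty]$ | 12, 17(2) |
| even | even, $k>m$ | $[0,u^m]$ | 6 |
| odd | even, $k<m$ | $[-\infty,\infty]$ | 8, 18 (even $k$) |
| odd | even, $k>m$ | $[-c_{m,k}u^m,\ c_{m,k}u^m]$ | 10 |

## 2 Motivating Example

One of HKT's examples is the knee-surgery trial of Moseley et al. [2002]. Its outcome has mean $52.6$ and standard deviation (SD) $16.4$ after débridement, and mean $47.7$ and SD $12.0$ after placebo surgery. One could ask separately what these figures imply for the variance of the ICE, for its third moment, and so on. It is more economical to ask which distributions of the ICE could have produced them. Section 6 gives the answer.

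## 3 Notation and Background

A random variable is *centered* if its mean is zero, and $\|Z\|_k=\mathbb E[|Z|^k]^{1/k}$. Put
$$V=Y_0-\mathbb E[Y_0],\qquad D=Y_1-Y_0-\mathbb E[Y_1-Y_0].$$
The target is $\overline\mu^{(m)}=\mathbb E[D^m]$ for an integer $m\ge2$. For one integer $k\geq 1$, the POs belong to $L^k$ and we know
$$\overline\sigma_0^{(k)}=\mathbb E[V^k],\qquad \overline\sigma_1^{(k)}=\mathbb E[(V+D)^k].\tag{1}$$
These numbers are nonnegative when $k$ is even, and both are zero when $k=1$.

**Definition 1 (Compatibility).** A centered $D\in L^k$ is *compatible* with $(\overline\sigma_1^{(k)},\overline\sigma_0^{(k)})$ if, possibly after enlarging the probability space, some centered $V\in L^k$ satisfies (1).

Every such pair $(V,D)$ comes from a structural causal model [Pearl, 2009] with any prescribed PO means $e_1,e_0$. Indeed, take $(V,D)$ as exogenous and set $Y:=e_0+V+X(e_1-e_0+D)$ for a binary treatment $X$.

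**Sharpness.** As in HKT, a closed interval in $[-\infty,\infty]$ is a *sharp* bound if it is the smallest one containing all values of $\overline\mu^{(m)}$ allowed by the data. Our bounds hold whenever $\overline\mu^{(m)}$ is defined. The examples proving sharpness are all finitely supported.

**Identification.** If $D$ and $V$ are independent and belong to $L^m$, the binomial theorem gives $\overline\sigma_1^{(m)}=\sum_{j=0}^m\binom mj\overline\sigma_0^{(j)}\,\mathbb E[D^{m-j}]$. Isolating the term $j=0$ is HKT's proof of their identification formula, and it needs no simplification. We do not assume independence below.

## 4 Compatible Distributions of ICE

For even $k$, write
$$s_x=\big(\overline\sigma_x^{(k)}\big)^{1/k},\qquad l=|s_1-s_0|,\qquad u=s_1+s_0.\tag{2}$$

**Theorem 1.** *Let $D\in L^k$ be centered.*

*(1). If $k$ is even, then $D$ is compatible if and only if $l\le\|D\|_k\le u$.*

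*(2). If $k$ is odd and $D$ is not almost surely zero, then $D$ is compatible.*

In the remaining case, where $k$ is odd and $D=0$, compatibility simply means $\overline\sigma_1^{(k)}=\overline\sigma_0^{(k)}$.

Part (1) is the triangle inequality together with its converse. The reason for part (2) is that a symmetric $V$ has zero odd moments however large it is. Placed where $D>0$ it raises $\mathbb E[(V+D)^k]$, and placed where $D<0$ it lowers it.

**Remark.** Several ingredients have precedents in HKT. Their proof of Theorem 16 uses Minkowski's inequality and proportional POs, and for even $m=k$ our endpoint examples are theirs. For $k=2$ the inequality amounts to bounding the correlation of the POs, an idea going back to Neyman [1923]. Their proof of Theorem 17(1) sets an odd moment by an equal mixture and then uses continuity. Our new step is to carry out the fitting for an arbitrary prescribed $D$, which makes separate constructions for the endpoints unnecessary.

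## 5 Bounding Central Moments of ICE

For $0<p<1$, let $B_p$ equal $1-p$ with probability $p$ and $-p$ otherwise. This centered Bernoulli variable has moments
$$g_j(p)=\mathbb E[B_p^j]=p(1-p)^j+(1-p)(-p)^j.\tag{3}$$
Multiples of $B_p$ attain or approach every endpoint in Table 1.

### 5.1 Bounds of $\overline\mu^{(m)}$ from a single order

The following theorem contains all of HKT's Table 1.

**Theorem 2.** *Given only $(\overline\sigma_1^{(k)},\overline\sigma_0^{(k)})$, the following bounds hold and are sharp.*

*(1). Let $k$ be odd. Then $0\le\overline\mu^{(m)}\le\infty$ for even $m$, and $-\infty\le\overline\mu^{(m)}\le\infty$ for odd $m$.*

*(2). Let $k$ be even. If $u=0$, then $\overline\mu^{(m)}=0$. If $u>0$, then:*

- *(i). $l^m\le\overline\mu^{(m)}\le u^m$ for $m=k$;*
- *(ii). $l^m\le\overline\mu^{(m)}\le\infty$ for even $m>k$;*
- *(iii). $0\le\overline\mu^{(m)}\le u^m$ for even $m<k$;*
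- *(iv). $-\infty\le\overline\mu^{(m)}\le\infty$ for odd $m>k$;*
- *(v). $|\overline\mu^{(3)}|\le(4/27)^{1/4}u^3$ for $k=4$.*

The one-variable inequality behind (v) is due to Pinelis [2015]. We prove it in Lemma 2.

### 5.2 Bounds of odd-order $\overline\mu^{(m)}$ from a higher even order

The only pairs not yet covered have $m$ odd and $k>m$ even. The next result extends (v) to them. It is not needed for Theorem 2.

**Theorem 3.** *Let $m\ge3$ be odd and $k>m$ even. Given only $(\overline\sigma_1^{(k)},\overline\sigma_0^{(k)})$, the sharp bound is*
$$|\overline\mu^{(m)}|\le c_{m,k}\,u^m,\qquad c_{m,k}=\max_{0<p<1}\frac{g_m(p)}{g_k(p)^{m/k}},\tag{4}$$
*and both endpoints are attained. For example, $c_{3,6}=1/\sqrt5$.*

The proof rests on the classical reduction of centered distributions to two-point ones (see Pinelis [2009]). We verify the form we need directly.

## 6 Case Study

**Summary of the study.** We treat the figures of Section 2 as population values and place no restriction on the range of the outcome. Then $k=2$, $l=4.4$, $u=28.4$, and the ACE is $4.9$.

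**Results.** By Theorem 1, the possible distributions of the ICE are exactly those with mean $4.9$ and SD between $4.4$ and $28.4$. This recovers HKT's variance bound $[19.36,\,806.56]$. It also shows that the figures place no restriction on the standardized shape of the ICE, and in particular none on its skewness or kurtosis.

## 7 Conclusion

Marginal central moments of one even order constrain only the scale of the ICE, and those of one odd order can rule out only a constant effect. These two facts yield HKT's table of sharp bounds and lead to its extension to every pair $(m,k)$.

Our results concern a single available order. We do not revisit HKT's supplementary results on several orders or on a known correlation between the ICE and $Y_0$. An analogue of Theorem 1 for several orders would be a natural route to the sharp bounds still missing in that setting.

## Appendix A: Proofs

### A.1 Lemmas

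**Lemma 1.** *For $j\ge2$, we have $g_j(p)>0$ when $0<p<1/2$, and $g_j(p)/p\to1$ as $p\to0$.*

*Proof.* Both claims follow from $g_j(p)=p(1-p)\{(1-p)^{j-1}-(-p)^{j-1}\}$. ∎

**Lemma 2** (Pinelis [2015])**.** *Every centered $Z\in L^4$ satisfies $|\mathbb E[Z^3]|\le(4/27)^{1/4}\|Z\|_4^3$, with equality for some two-valued $Z$.*

*Proof.* We evaluate Pinelis's quadratic form at the extremal polynomial, which also appears in HKT's Lemma 1. The inequality is trivial for $Z=0$, so rescale to $\mathbb E[Z^4]=3$. The claim becomes $|\mathbb E[Z^3]|\le\sqrt2$, and it follows from
$$0\le\mathbb E\big[(Z^2\mp\sqrt2Z-1)^2\big]=4\mp2\sqrt2\,\mathbb E[Z^3].$$
The roots of $z^2=\sqrt2z+1$ have opposite signs, so they support a centered $Z$. For this $Z$, the equation gives successively $\mathbb E[Z^2]=1$, $\mathbb E[Z^3]=\sqrt2$ and $\mathbb E[Z^4]=3$. ∎

### A.2 Proofs

**Proof of Theorem 1.**

(1): Necessity is Minkowski's inequality, since $\|V\|_k=s_0$ and $\|V+D\|_k=s_1$.

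Conversely, let $r=\|D\|_k\in[l,u]$. If $r=0$, then $s_1=s_0$, and we take $V=\pm s_0$ with equal probabilities. If $r>0$, let $S\in\{1,-1\}$ be independent of $D$ with $\mathbb P(S=1)=\theta$, and set
$$V=\frac{s_0}{r}\,SD .$$
Then $\mathbb E[V]=0$, $\mathbb E[V^k]=s_0^k$, and
$$\mathbb E[(V+D)^k]=\theta\,(r+s_0)^k+(1-\theta)(r-s_0)^k .$$
The condition $l\le r\le u$ is equivalent to $|r-s_0|\le s_1\le r+s_0$. Hence the right side equals $s_1^k$ for some $\theta\in[0,1]$.

(2): For $k=1$, take $V=0$. Let $k\ge3$. Since $k$ is odd and $g_k(1/3)>0$, some real multiple $W$ of $B_{1/3}$ has $\mathbb E[W^k]=2\overline\sigma_0^{(k)}$. Let $S$ be a fair sign, with $D,W,S$ independent. Let $t\ge0$, and let $A$ be one of the events $\{D>0\}$ and $\{D<0\}$. Toss an independent fair coin and set
$$V=\begin{cases}W&\text{on heads},\\ t\,SD\,\mathbf 1_A&\text{on tails}.\end{cases}$$
The second option is symmetric, so $\mathbb E[V]=0$ and $\mathbb E[V^k]=\overline\sigma_0^{(k)}$ for all $t$ and $A$. Moreover,
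$$2\,\mathbb E[(V+D)^k]=\mathbb E[(W+D)^k]+\mathbb E[D^k]+h(t)\,\mathbb E[D^k\mathbf 1_A],\tag{5}$$
where $h(t)=\mathbb E[(1+tS)^k]-1=\binom k2t^2+\binom k4t^4+\cdots$ maps $[0,\infty)$ onto itself.

Since $D$ is centered and not almost surely zero, $\mathbb E[D^k\mathbf 1_A]$ is positive for one choice of $A$ and negative for the other. The right side of (5) therefore takes every real value, including $2\overline\sigma_1^{(k)}$. ∎

**Proof of Theorem 2.**

(1): The bounds are trivial. By Theorem 1(2), $D=rB_{1/3}$ is compatible for every $r\ne0$. Its moment $r^mg_m(1/3)$ takes every positive value if $m$ is even, and every nonzero value if $m$ is odd.

(2): *Bounds.* By Theorem 1(1), $l\le\|D\|_k\le u$. This settles the case $u=0$. Since $\|D\|_j$ is nondecreasing in $j$, it also gives (i)–(iii). Bound (iv) is trivial, and (v) follows from Lemma 2.

*Sharpness.* Put $Z_p=B_p/\|B_p\|_k$. By Theorem 1(1), $D=\pm rZ_p$ is compatible for all $r\in[l,u]$ and $0<p<1$.

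Since $|Z_{1/2}|=1$, the choice $p=1/2$ attains the endpoints $l^m$ and $u^m$ in (i)–(iii).

Next take $r=u$ and let $p\to0$. By Lemma 1,
$$\mathbb E[Z_p^m]=\frac{g_m(p)}{g_k(p)^{m/k}}\sim p^{\,1-m/k}.\tag{6}$$
This tends to $0$ if $m<k$ and to $\infty$ if $m>k$. Using both signs of $D$, we obtain the remaining endpoints in (ii)–(iv).

Finally, $D=\pm uZ/\|Z\|_4$ attains the endpoints in (v), where $Z$ is the extremal variable of Lemma 2. ∎

**Proof of Theorem 3.**

The function $p\mapsto\mathbb E[Z_p^m]$ is continuous, is positive on $(0,1/2)$, and changes sign under $p\mapsto1-p$. By (6), it tends to $0$ as $p\to0$. It therefore attains a maximum $c=c_{m,k}>0$ at some $p_*$.

*Bounds.* Put $a=m/k\in(0,1)$ and $f(z)=c\,(az^k+1-a)-z^m$. For $y<0<x$, the centered variable $T$ with values $x$ and $y$ is a positive multiple of some $B_p$. By the definition of $c$ and the weighted AM–GM inequality,
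$$\mathbb E[T^m]\le c\,\mathbb E[T^k]^a\le c\,\big(a\,\mathbb E[T^k]+1-a\big).$$
Thus $0\le\mathbb E[f(T)]=\{xf(y)-yf(x)\}/(x-y)$, which means $f(y)/y\le f(x)/x$. Hence $\lambda=\sup_{y<0}f(y)/y$ is finite. Since also $f(0)>0$, we have $f(z)\ge\lambda z$ for all real $z$.

If $Z$ is centered and $\|Z\|_k=1$, it follows that $c-\mathbb E[Z^m]=\mathbb E[f(Z)]\ge0$. For nonzero $D$, taking $Z=\pm D/\|D\|_k$ gives $|\overline\mu^{(m)}|\le c\|D\|_k^m\le c\,u^m$. For $D=0$ the bound is trivial.

*Sharpness.* By Theorem 1(1), $D=\pm uZ_{p_*}$ is compatible, and it attains the endpoints.

*The case $(m,k)=(3,6)$.* With $v=p(1-p)\in(0,1/4]$, we have $g_3^2=v^2(1-4v)$ and $g_6=v(1-5v+5v^2)$. Therefore
$$g_6-5g_3^2=v(1-5v)^2\ge0,$$
with equality at $v=1/5$. This gives $c_{3,6}=1/\sqrt5$. ∎
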